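\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CalN}{\mathcal{N}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vI}{\mathbf{I}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\lsm}{\mathcal{L}_{\mathrm{SM}}}
\newcommand{\ldsm}{\mathcal{L}_{\mathrm{DSM}}}
\newcommand{\pd}[2][]{p_{#1}^{(#2)}}

\title{H\"older's inequality shows that diffusion losses\\ are sensitive to Gaussian mixture weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The score of a well-separated Gaussian mixture barely depends on the mixture weights, yet the diffusion score matching (DSM) loss detects them. Dennehy, Muthukumar, Willett and Chandramoorthy quantify this with a dimension-free lower bound on their \emph{diffusion score sensitivity index} (DSSI). We give an elementary proof of their bound in under a page. One application of H\"older's inequality controls the loss at each noise level, and what remains is the integral of an exponential. The resulting constant is larger than the original one and does not depend on the weights. The original inequality is printed without a separation hypothesis and is false in that generality. We prove it under a mild condition that the original argument also requires, and we determine exactly the separations and linear schedules for which it holds at all weights. The proof also covers the time weighting used in practice.
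\end{abstract}

\section{Introduction}

A generative model of a multimodal population should put the right amount of mass on each mode. Classical score matching \cite{hyvarinen} does little to enforce this: when the modes are far apart, reweighting them changes the score appreciably only where there are almost no data \cite{wenliang,koehler}. Diffusion models match scores over a range of noise levels \cite{songermon,song}, and at some of these levels the modes overlap.

Dennehy et al.\ \cite{dennehy} measure the benefit of these extra noise levels as follows. For mixtures $\pd{\gamma}$ indexed by a weight $\gamma$, the \emph{diffusion score sensitivity index} at a target weight $\gamma^*$ is
\begin{equation}\label{eq:dssi}
L(\gamma^*):=\inf_{\hat\gamma\in(0,1)\setminus\{\gamma^*\}}\frac{\ldsm(\pd{\hat\gamma},\pd{\gamma^*})}{(\hat\gamma-\gamma^*)^2},
\end{equation}
where $\ldsm$ is the loss in \eqref{eq:losses}. A lower bound on this quotient turns a small loss into a small error in the weight. Their main quantitative result \cite[Theorem~4.1]{dennehy} is such a bound for two isotropic Gaussians. Its proof passes through nine lemmas and propositions. It follows probability flow trajectories from each mode, solves a quartic to locate a window of times on each trajectory, integrates over that window, and then tunes two auxiliary parameters.

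\textbf{We show that no localization in space or time is needed.} At a fixed noise level, the loss is an integral whose denominator is a product of three probability densities. Apart from the factor $(\hat\gamma-\gamma^*)^2$, the weights appear only in that denominator. H\"older's inequality removes it, because each density integrates to one. This gives the following results.
\begin{itemize}
\item A lower bound on the DSSI that holds for every dimension, separation and linear schedule, uniformly in the weights. It implies the inequality of \cite{dennehy} throughout the range in which their argument applies (Theorem~\ref{thm:main}(a) and Remark~\ref{rem:hyp}).
\item The corresponding bound for the weighting $\lambda_t=1-\alpha_t$, which is used in the experiments of \cite{dennehy} but is not covered by their proof (Theorem~\ref{thm:main}(b)).
\item A proof that the DSSI is smallest at equal weights, which yields a necessary and sufficient condition for the original inequality to hold at all weights (Proposition~\ref{prop:sharp}).
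\end{itemize}

\section{Preliminaries: Gaussian mixtures under diffusion}

\paragraph{Noising process.}
We use the variance-preserving process of \cite{song} with the linear schedule $\beta_t=\beta_1t$, where $\beta_1>0$ and $t\in[0,1]$. Its state at time $t$ has the law of
\[
\sqrt{\alpha_t}\,\vx_0+\sqrt{1-\alpha_t}\,\mathbf z,\qquad \alpha_t:=\exp\Big(-\int_0^t\beta_s\,\dd s\Big),
\]
where $\vx_0$ is a data point and $\mathbf z\sim\CalN(0,\vI)$ is independent of it.\footnote{The minus sign in $\alpha_t$ follows \cite[Section~2]{dennehy}. Its absence from the statement of their Theorem~4.1 is a misprint.}

\paragraph{Mixture family.}
Fix $\mu_0,\mu_1\in\RR^d$ and let $\pd{\gamma}=(1-\gamma)\,\CalN(\mu_0,\vI)+\gamma\,\CalN(\mu_1,\vI)$. Noising each component shows that the density at time $t$ is
\[
\pd[t]{\gamma}=(1-\gamma)\,\CalN(\sqrt{\alpha_t}\,\mu_0,\vI)+\gamma\,\CalN(\sqrt{\alpha_t}\,\mu_1,\vI).
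\]
We write $\Delta:=\|\mu_1-\mu_0\|$ for the separation, and $\rho_t:=\Delta^2\alpha_t$ for the squared distance between the two means at time $t$.

\paragraph{Score matching losses.}
The classical and diffusion score matching losses are
\begin{equation}\label{eq:losses}
\lsm(q,p):=\int_{\RR^d}\|\nabla\log q-\nabla\log p\|^2\,p,\qquad
\ldsm(\pd{\hat\gamma},\pd{\gamma^*}):=\int_0^1\lambda_t\,\lsm(\pd[t]{\hat\gamma},\pd[t]{\gamma^*})\,\dd t .
\end{equation}
Theorem~4.1 of \cite{dennehy} takes $\lambda_t=1$, as specified at the start of their Appendix~D.2. Elsewhere that paper takes $\lambda_t=1-\alpha_t$. We treat both.

\section{Diffusion sensitivity uniformly in the mixture weights}

Let $\Phi$ be the standard normal CDF. For $a\in(0,1/2)$ and $\gamma^*\in(0,1)$, put $k:=\big|\log\frac{1-a}{a}\big|+\big|\log\frac{1-\gamma^*}{\gamma^*}\big|$. The inequality of \cite[Theorem~4.1]{dennehy} is
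\begin{equation}\label{eq:target}
\inf_{\substack{\hat\gamma\in[a,1-a]\\ \hat\gamma\ne\gamma^*}}\frac{\ldsm(\pd{\hat\gamma},\pd{\gamma^*})}{(\hat\gamma-\gamma^*)^2}
\;>\;B(a,\gamma^*):=\frac{\big(1-\Phi(\Delta\sqrt{\alpha_1})\big)\big(\sqrt{k^2+16}-k\big)}{7\beta_1\gamma^*(1-\gamma^*)}\,e^{-(k^2+k)/4}.
\end{equation}

\begin{theorem}[Uniform sensitivity in bimodal Gaussian mixtures]\label{thm:main}
Let $d\ge1$, $\mu_0,\mu_1\in\RR^d$, $\beta_1>0$ and $\gamma^*\in(0,1)$.
\begin{enumerate}
\item[(a)] For $\lambda_t=1$,
\begin{equation}\label{eq:main}
L(\gamma^*)\;\ge\;\frac{2}{\beta_1}\Big(e^{-\Delta^2\alpha_1/2}-e^{-\Delta^2/2}\Big).
\end{equation}
Moreover, \eqref{eq:target} holds for every $a\in(0,1/2)$ whenever
\begin{equation}\label{eq:sep}
\Delta^2(1-\alpha_1)\ge2 .
\end{equation}
\item[(b)] For $\lambda_t=1-\alpha_t$ and $\Delta>0$,
\begin{equation}\label{eq:weighted}
L(\gamma^*)\;\ge\;\frac{2}{\beta_1}\,e^{-\Delta^2\alpha_1/2}\Big(1-\alpha_1-\frac{2}{\Delta^2}\Big).
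\end{equation}
Moreover, \eqref{eq:target} holds for every $a\in(0,1/2)$ whenever $\alpha_1+2/\Delta^2\le3/7$.
\end{enumerate}
\end{theorem}

\noindent\emph{Proof Sketch:}
H\"older's inequality gives, at every time $t$,
\begin{equation}\label{eq:fixed}
\lsm(\pd[t]{\hat\gamma},\pd[t]{\gamma^*})\;\ge\;(\hat\gamma-\gamma^*)^2\,\rho_t\,e^{-\rho_t/2}.
\end{equation}
Since $-\dot\rho_t\le\beta_1\rho_t$, integrating in the variable $\rho_t$ gives \eqref{eq:main} and \eqref{eq:weighted}. Finally, $B(a,\gamma^*)$ is always less than $\frac{8}{7\beta_1}e^{-\rho_1/2}$, which gives \eqref{eq:target}. The complete proof is in Appendix~\ref{app:main}.\qed

\begin{remark}[A separation hypothesis is necessary]\label{rem:hyp}
In \cite{dennehy}, inequality \eqref{eq:target} is asserted for all $\mu_0,\mu_1$ and $\beta_1$. That assertion is false: if $\mu_0=\mu_1$, the left side is zero and the right side is positive. The original argument imposes a constraint on its auxiliary parameters that is not carried into the statement. Appendix~\ref{app:hyp} shows that the requirement behind this constraint implies \eqref{eq:sep}, so Theorem~\ref{thm:main}(a) loses no case to which that argument applies.
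\end{remark}

\begin{remark}[Extreme weights and other schedules]
The constant $B(a,\gamma^*)$ tends to zero as $a\to0$, so \eqref{eq:target} gives no positive bound on the full infimum \eqref{eq:dssi}. The bounds \eqref{eq:main} and \eqref{eq:weighted} apply to that infimum. Their proof uses linearity of the schedule only through $\beta_t\le\beta_1$. They therefore hold for any continuous schedule $0\le\beta_t\le\beta_{\max}$, with $\beta_{\max}$ in place of $\beta_1$.
\end{remark}

\paragraph{Dependence of the DSSI on the parameters.}
The right side of \eqref{eq:fixed} peaks at $\rho_t=2$, so the bound comes mostly from times at which the modes are a constant distance apart. For the values $\Delta=9$, $\beta_1=20$ and $\lambda_t=1-\alpha_t$ used in \cite{dennehy}, \eqref{eq:weighted} gives $L(\gamma^*)\ge0.097$ for every $\gamma^*$, while $B(a,\gamma^*)$ is always below $0.058$. The numerical results of \cite{dennehy} place the minimum of $L$ at $\gamma^*=1/2$. The next result, which is not needed for Theorem~\ref{thm:main}, confirms this and settles the range of validity of \eqref{eq:target}.

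\begin{proposition}[Equal weights are the least sensitive]\label{prop:sharp}
For either weighting and every $\gamma^*\in(0,1)$,
\[
L(\gamma^*)\;\ge\;L(\tfrac12)=\int_0^1\lambda_t\,\rho_t\,e^{-\rho_t/8}\;\mathbb E\big[\operatorname{sech}^3(\sqrt{\rho_t}\,Z/2)\big]\,\dd t,\qquad Z\sim\CalN(0,1).
\]
Inequality \eqref{eq:target} holds for all $a\in(0,1/2)$ and $\gamma^*\in(0,1)$ if and only if
\[
L(\tfrac12)\;\ge\;\bar B:=\frac{16\,\big(1-\Phi(\Delta\sqrt{\alpha_1})\big)}{7\beta_1}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:sharp}. The formula gives $L(\frac12)\le\Delta^2$, so \eqref{eq:target} can fail for distinct means too. For example, $\beta_1=20$ and $\Delta=0.2$ give $L(\frac12)\le0.04<0.05<\bar B$. For any fixed $\Delta$, the criterion also fails once $\beta_1$ is small enough.

\subsection{Related Work}

\paragraph{Mixture weights and annealing.}
Wenliang and Kanagawa \cite{wenliang} showed that the classical loss becomes blind to mixture weights as the components separate. Koehler et al.\ \cite{koehler} tied the inefficiency of score matching to isoperimetry. Song and Ermon \cite{songermon} proposed multiple noise levels as a remedy. Apart from \cite{dennehy}, the closest result is that of L\"utke Schwienhorst et al.\ \cite{lutke}, who bound the error of a diffusion-based estimator of the weight of two known Gaussians. As summarized in \cite{luo}, their analysis uses the curvature of the population loss, with weights bounded away from zero and a time horizon tuned to the separation. Klinger et al.\ \cite{klinger} find that weights are learned when the signal-to-noise ratio is of order one, near the speciation time of \cite{biroli}. This agrees with the shape of \eqref{eq:fixed}.

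\paragraph{Entropy dissipation.}
A standard way to handle a time-integrated score loss is the relative de Bruijn identity; see Lyu \cite{lyu}. For $\lambda_t=1$, it bounds $\ldsm$ below by $2/\beta_1$ times the drop in $\mathrm{KL}(\pd[t]{\gamma^*}\|\pd[t]{\hat\gamma})$ between $t=0$ and $t=1$. To reach \eqref{eq:target} that way, one must still estimate the drop. The two divergences have no closed form, and they nearly cancel when the modes remain separated at $t=1$, a regime that \eqref{eq:target} includes. Our proof needs neither the identity nor such an estimate.

\paragraph{Origins of the ingredients.}
The formula for the score difference in Lemma~\ref{lem:holder} appears, along trajectories, in \cite[Appendix~D.2]{dennehy}; we rederive it in one line. The integral $\int\sqrt{fg}$ is the Bhattacharyya coefficient \cite{bhattacharyya}. Bounding an overlap integral below by a power of this coefficient is a classical device in hypothesis testing, as in Le Cam's inequality \cite[Lemma~2.3]{tsybakov}. Using a signal-to-noise ratio as the variable of integration is standard for diffusion losses \cite{kingma}. The step we contribute is the use of H\"older's inequality to eliminate both weights from the score matching integral.

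\section{Conclusion}

For two isotropic Gaussians, the score matching loss at each noise level is at least the product of three quantities: the squared weight error, the squared distance between the means, and the fourth power of the Bhattacharyya coefficient. Integrating this inequality over the noising process gives the sensitivity bound of \cite{dennehy}, with a constant that does not deteriorate at extreme weights.

\paragraph{Limitations.}
We prove \eqref{eq:target} under a separation condition, since it is false without one. As in the original theorem, the candidate and the target share the same two components, and finite-sample and discretization errors are not considered. The separate minimax comparison in \cite[Section~3]{dennehy} is not treated here.

\newpage
\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{lemma}[Sensitivity at one noise level]\label{lem:holder}
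Inequality \eqref{eq:fixed} holds for all $\hat\gamma,\gamma^*,t\in[0,1]$.
\end{lemma}

\begin{proof}
Write $f=\pd[t]{0}$ and $g=\pd[t]{1}$ for the components, and $q=\pd[t]{\hat\gamma}$ and $p=\pd[t]{\gamma^*}$ for the mixtures. Expanding $p$ and $q$, and using $\nabla\log(g/f)=\sqrt{\alpha_t}(\mu_1-\mu_0)$, we get
\[
p\nabla q-q\nabla p=(\hat\gamma-\gamma^*)(f\nabla g-g\nabla f)=(\hat\gamma-\gamma^*)\,fg\,\sqrt{\alpha_t}\,(\mu_1-\mu_0).
\]
Dividing by $pq$ gives $\nabla\log q-\nabla\log p$. Hence
\begin{equation}\label{eq:identity}
\lsm(q,p)=(\hat\gamma-\gamma^*)^2\,\rho_t\int\frac{f^2g^2}{q^2p}.
\end{equation}
Completing the square shows that $\sqrt{fg}$ is $e^{-\rho_t/8}$ times a Gaussian density. By H\"older's inequality with exponents $4,2,4$, and since $\int q=\int p=1$,
\[
e^{-\rho_t/8}=\int\sqrt{fg}=\int\Big(\frac{f^2g^2}{q^2p}\Big)^{1/4}q^{1/2}\,p^{1/4}\;\le\;\Big(\int\frac{f^2g^2}{q^2p}\Big)^{1/4}.
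\]
Take fourth powers and substitute into \eqref{eq:identity}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $-\dot\rho_t=\beta_t\rho_t\le\beta_1\rho_t$, so Lemma~\ref{lem:holder} gives
\[
L(\gamma^*)\ge\int_0^1\lambda_t\,\rho_t\,e^{-\rho_t/2}\,\dd t\ge\frac1{\beta_1}\int_0^1\lambda_t\,e^{-\rho_t/2}\,(-\dot\rho_t)\,\dd t .
\]
For $\lambda_t=1$, the last integral is $2(e^{-\rho_1/2}-e^{-\Delta^2/2})$, which proves \eqref{eq:main}. For $\lambda_t=1-\alpha_t$, it is
\[
\int_{\rho_1}^{\Delta^2}\Big(1-\frac{\rho}{\Delta^2}\Big)e^{-\rho/2}\,\dd\rho
\;\ge\;\int_{\rho_1}^{\infty}\Big(1-\frac{\rho}{\Delta^2}\Big)e^{-\rho/2}\,\dd\rho
=2e^{-\rho_1/2}\Big(1-\alpha_1-\frac2{\Delta^2}\Big),
\]
which proves \eqref{eq:weighted}.

It remains to compare constants. Let $r^*=\log\frac{1-\gamma^*}{\gamma^*}$, so that $|r^*|<k$. Since $\cosh x\le e^{x^2/2}$,
\[
\frac1{\gamma^*(1-\gamma^*)}=4\cosh^2(r^*/2)\le4e^{k^2/4}.
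\]
Also $\sqrt{k^2+16}-k<4$, and $1-\Phi(x)\le\frac12e^{-x^2/2}$ for $x\ge0$. Therefore
\begin{equation}\label{eq:compare}
B(a,\gamma^*)\;<\;\frac{16\,\big(1-\Phi(\sqrt{\rho_1})\big)}{7\beta_1}\;\le\;\frac47\cdot\frac{2}{\beta_1}\,e^{-\rho_1/2}.
\end{equation}
The right sides of \eqref{eq:main} and \eqref{eq:weighted} are $\frac2{\beta_1}e^{-\rho_1/2}$ times $1-e^{-\Delta^2(1-\alpha_1)/2}$ and $1-\alpha_1-2/\Delta^2$, respectively. Under \eqref{eq:sep}, the first factor is at least $1-e^{-1}>4/7$. Under the hypothesis of (b), the second is at least $4/7$. In both cases $L(\gamma^*)>B(a,\gamma^*)$, which implies \eqref{eq:target}.
\end{proof}

\section{Range of validity of the sensitivity bound}

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

For $(\hat\gamma,\gamma^*)\in(0,1)^2$, and with $f,g,p,q$ as in Lemma~\ref{lem:holder}, define
\[
Q(\hat\gamma,\gamma^*):=\int_0^1\lambda_t\,\rho_t\Big(\int\frac{f^2g^2}{q^2p}\Big)\dd t .
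\]
By \eqref{eq:identity}, $Q$ equals the quotient in \eqref{eq:dssi} when $\hat\gamma\ne\gamma^*$. It is finite, because $fg\le(f+g)^2$ and both $p$ and $q$ are at least a positive constant times $f+g$.

The function $(u,v)\mapsto u^{-2}v^{-1}=\exp(-2\log u-\log v)$ is convex on $(0,\infty)^2$, and $(q,p)$ is affine in $(\hat\gamma,\gamma^*)$. So $Q$ is convex, and hence continuous, on the open square. The reflection $\vx\mapsto\sqrt{\alpha_t}(\mu_0+\mu_1)-\vx$ exchanges $f$ and $g$, so $Q(\hat\gamma,\gamma^*)=Q(1-\hat\gamma,1-\gamma^*)$. By convexity,
\[
Q(\hat\gamma,\gamma^*)=\tfrac12Q(\hat\gamma,\gamma^*)+\tfrac12Q(1-\hat\gamma,1-\gamma^*)\ge Q(\tfrac12,\tfrac12).
\]
Together with continuity, this gives $L(\gamma^*)\ge Q(\frac12,\frac12)=L(\frac12)$.

To evaluate this number, let $\mathbf m=\sqrt{\alpha_t}(\mu_0+\mu_1)/2$, let $\varphi$ be the density of $\CalN(\mathbf m,\vI)$, and put $w=\frac12\sqrt{\alpha_t}\,\langle\vx-\mathbf m,\mu_1-\mu_0\rangle$. Then $f=\varphi\,e^{-\rho_t/8-w}$ and $g=\varphi\,e^{-\rho_t/8+w}$, so
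\[
\frac{f^2g^2}{\big((f+g)/2\big)^3}=\varphi\,e^{-\rho_t/8}\operatorname{sech}^3w .
\]
Under $\varphi$, the variable $w$ has the law of $\sqrt{\rho_t}\,Z/2$. This proves the formula for $L(\frac12)$.

By \eqref{eq:compare}, $B(a,\gamma^*)<\bar B$ for all $a$ and $\gamma^*$. Thus $L(\frac12)\ge\bar B$ implies \eqref{eq:target}. Conversely, take $\gamma^*=1/2$. The left side of \eqref{eq:target} then equals $L(\frac12)$ for every $a$. As $a\uparrow1/2$ we have $k\to0$ and $B(a,\frac12)\to\bar B$. So if \eqref{eq:target} holds for all $a$, then $L(\frac12)\ge\bar B$.\qed

\subsection{The separation condition in the original argument}\label{app:hyp}

This subsection supports Remark~\ref{rem:hyp} and is not used in any proof above. We adopt the notation of \cite[Appendix~D.2]{dennehy}, in which $\hat r$ and $r^*$ are the log-odds of the two weights and $\tau,\epsilon$ are auxiliary parameters.

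That argument integrates over a window of values of $\sqrt{\alpha_t}$. Its estimate of the integral requires the untruncated right endpoint of the window to be at most $\sqrt{\alpha_0}=1$; this is the stated purpose of its lower bound on $\epsilon$. For the trajectories retained from component $c\in\{0,1\}$, that endpoint is at least
\[
\frac{\tau+\sqrt{\tau^2+R_c}}{\Delta},\qquad\text{where}\quad R_0=\delta-(\hat r+r^*),\quad R_1=\delta+(\hat r+r^*),
\]
and $\delta=\sqrt{8\log(1/\epsilon)-(\hat r-r^*)^2}$. The constant in \eqref{eq:target} comes from choosing $\tau=\Delta\sqrt{\alpha_1}$ and choosing $\epsilon$ so that
\[
\delta=\tfrac12\Big(|\hat r-r^*|+\sqrt{(\hat r-r^*)^2+16}\Big)\ge2 .
\]
Then $\max(R_0,R_1)\ge2$. Requiring both endpoints to be at most $1$ therefore forces $\Delta^2\ge\tau^2+2=\Delta^2\alpha_1+2$, which is \eqref{eq:sep}.

\end{document}
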